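# A cube-root barrier for rounding procedures in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammad-Nezhad and Terlaky round an interior solution $(X,S)$ of a semidefinite optimization problem to an exactly complementary, nearly feasible pair. Off the central path, their procedure uses the eigenvectors of only one of $X$ and $S$. We determine the cost of this choice for problems with strictly feasible primal and dual. The best infeasibility that can be guaranteed is of order $\mu^{1/3}$, where $\mu$ is the normalized duality gap. The lower bound allows any selection of eigenvectors and any correction within their spans. It holds on one fixed problem, along the iterates of a short-step method with a small fixed step parameter. The eigenvectors of $X-S$ give the order $\mu^{1/2}$, by a sharp inequality for unitarily invariant norms. For problems without strict complementarity, we also find the sharp exponents near the central path when the rounding must follow the optimal partition.

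*Keywords:* Semidefinite optimization, Rounding procedure, Optimal partition, Interior point methods, Lower bounds

*2010 MSC:* 90C22, 90C51, 15A60

## 1. Introduction

In linear optimization (LO), an interior solution with a small duality gap can be rounded to an exact optimal solution [16, 19]. A similar result holds for sufficient linear complementarity problems [8]. In both cases the variables are sorted by magnitude, and the small ones are set to zero.

In semidefinite optimization (SDO), the optimal partition consists of three subspaces $\mathcal B,\mathcal T,\mathcal N$ [6], and an interior solution only approximates them. Mohammad-Nezhad and Terlaky [11] use the common eigenvectors of a central solution, together with two least squares problems, to obtain a complementary pair. Its infeasibility is $O(\mu^{2^{1-n}})$ for matrices of order $n$. Interior point methods (IPMs), however, generate matrices $X$ and $S$ that need not commute. For this case, Section 4.1 of [11] proposes to take the eigenvectors of either one, without quantifying the effect.

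The exponents $2^{-k}$ go back to Sturm's error bound [18], see also [1, 14, 17]. Under strict complementarity, the behavior of the central path and its neighborhoods is known from [10]. Under strict complementarity and uniqueness assumptions, Ding et al. [5] recover a primal solution with a square-root error from the eigenvectors of an approximate dual slack matrix. C. Ding [4] studies approximate projection onto the set of complementary pairs, using both matrices. We know of no earlier lower bound that separates one-matrix rounding from two-matrix rounding.

In this paper we establish the following worst-case orders of infeasibility, in a neighborhood of radius $\beta\le 1/2$ of the central path. In the last column, $\gamma=2^{-\dim\mathcal T}$ and $\dim\mathcal T\ge1$.

| Eigenvectors of | Any ranks | Ranks of the optimal partition |
|---|---|---|
| $X$ alone, or $S$ alone | $\mu^{1/2}+(\beta^2\mu)^{1/3}$ | $\mu^{\gamma}+\beta\mu^{\gamma/2}$ |
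| $X-S$ | $\mu^{1/2}$ | $\mu^{\gamma}$ |

Each entry is an upper bound for every problem satisfying the interior point condition, and each is attained on a suitable problem. The first entry is shown to be attained for fixed $\beta$ and for $\beta$ of order $\mu^\rho$ with $\rho$ rational.

Our main result is the lower bound in the first entry (Theorem 8). It holds even if the better of $X$ and $S$ is chosen, and it occurs at the iterates of a standard IPM. In a fixed neighborhood, the exponent $1/3$ is no better than what arbitrary interior solutions give. The radius must shrink like $\mu^{1/4}$ before the exponent $1/2$ is restored. The last column shows that the exponent $2^{1-n}$ cannot be improved for the extension proposed in [11], whereas the eigenvectors of $X-S$ double it.

Section 2 defines roundings and collects estimates for interior solutions. Section 3 proves the upper and lower bounds and states the resulting procedure. Section 4 discusses the scope of the results.

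We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\lambda_{[i]}$ for the $i^{\rm th}$ largest eigenvalue, and $E_{ij}$ for the matrix units. For symmetric $Z$, let $|Z|=(Z^2)^{1/2}$ and $Z_\pm=(|Z|\pm Z)/2$. The positive constants $c$ and the constants in $O(\cdot)$ depend only on the problem.

## 2. Preliminaries

Consider the problems

$$\text{(P)}\ \min\{\langle C,X\rangle \mid \langle A^i,X\rangle=b_i\ \forall i,\ X\succeq0\},\qquad \text{(D)}\ \max\Big\{b^Ty \mid \sum_i y_iA^i+S=C,\ S\succeq0\Big\}.$$

Let $\mathcal L$ be the orthogonal complement of the $A^i$ in the space of symmetric matrices. The linear constraints place $X$ in a translate $\mathcal L_P$ of $\mathcal L$, and $S$ in a translate $\mathcal L_D$ of $\mathcal L^\perp$. Any two such translates define a problem, and exchanging them exchanges $X$ and $S$. We suppress $y$.

**Assumption 1.** *The $A^i$ are linearly independent, and there is an interior solution, i.e., a pair $(X,S)\in\mathcal L_P\times\mathcal L_D$ with $X,S\succ0$.*

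Let $(X^*,S^*)$ be an optimal pair of maximal ranks. Then $\mathcal B$ and $\mathcal N$ are the ranges of $X^*$ and $S^*$, and $\mathcal T=(\mathcal B+\mathcal N)^\perp$. Their dimensions are $n_{\mathcal B},n_{\mathcal N},n_{\mathcal T}$, and we put $\gamma:=2^{-n_{\mathcal T}}$. As in [11], we take $n_{\mathcal B},n_{\mathcal N}\ge1$.

The normalized gap of an interior solution is $\mu=\langle X,S\rangle/n$. For $0\le\beta\le1/2$, the neighborhood $\mathcal U(\beta)$ consists of the interior solutions with

$$\|X^{1/2}SX^{1/2}-\mu I\|\le\beta\mu .$$

This condition is symmetric in $X$ and $S$. The set $\mathcal U(0)$ is the central path $(X(\mu),S(\mu))$, see [3].

### 2.1. Roundings

A *rounding* is a pair $\tilde X,\tilde S\succeq0$ with $\tilde X\tilde S=0$. Its *infeasibility* is

$$\epsilon:=\max\{\operatorname{dist}(\tilde X,\mathcal L_P),\ \operatorname{dist}(\tilde S,\mathcal L_D)\}.$$

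Up to constant factors, this is the measure used in [11], with the best choice of $\tilde y$.

A rounding is *built on* a symmetric matrix $Z$ if $Z$ has an orthonormal eigenbasis each of whose vectors is annihilated by $\tilde X$ or by $\tilde S$. Equivalently, the ranges of $\tilde X$ and $\tilde S$ lie in the spans of two disjoint subsets of that basis. The subsets, and the matrices within the spans, may be chosen with full knowledge of the problem.

Let $Z$ be one of $X$, $-S$ and $X-S$. A *partition rounding* built on $Z$ is one whose ranges are spanned by eigenvectors for the $n_{\mathcal B}$ largest and the $n_{\mathcal N}$ smallest eigenvalues of $Z$, respectively. The procedures of [11] produce partition roundings built on $X$ or on $-S$.

**Lemma 1.** *The interior solutions with $\mu\le1$ form a bounded set. So do the roundings with sufficiently small infeasibility.*

*Proof.* Fix an interior solution $(X^\circ,S^\circ)$. If $X,S\succeq0$ are within $\epsilon$ of $\mathcal L_P$ and $\mathcal L_D$, then

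$$|\langle X-X^\circ,S-S^\circ\rangle|\le\epsilon\,(\|X-X^\circ\|+\|S-S^\circ\|).$$

Therefore

$$c(\|X\|+\|S\|)\le\langle X,S^\circ\rangle+\langle X^\circ,S\rangle\le\langle X,S\rangle+O(1)+\epsilon(\|X\|+\|S\|).\qquad\square$$

### 2.2. Eigenvalues of interior solutions

The next lemma is known in essence [11, 17, 18]. We include Sturm's argument to make the exponent explicit.

**Lemma 2.** *For an interior solution with $\mu\le1$, both $\lambda_{[n_{\mathcal B}+1]}(X)$ and $\lambda_{[n_{\mathcal N}+1]}(S)$ are $O(\mu^\gamma)$. In $\mathcal U(1/2)$, moreover, $\lambda_{[n_{\mathcal B}]}(X)\ge c$ and $\lambda_{[n_{\mathcal N}]}(S)\ge c$.*

*Proof.* By symmetry it suffices to treat $X$. Since $\langle X,S^*\rangle+\langle X^*,S\rangle=n\mu$, the compression of $X$ to $\mathcal N$ has trace $O(\mu)$.

Suppose that $\mathcal B\subsetneq\mathcal V\subseteq\mathcal N^\perp$, and that the compression of $X$ to $\mathcal V^\perp$ has trace $O(\delta)$, where $\delta\le1$. Let $\mathcal K$ be the affine space of matrices in $\mathcal L_P$ with range in $\mathcal V$. It contains $X^*$. Its positive semidefinite elements are optimal, so none of them has range $\mathcal V$. By separation, some nonzero $W\succeq0$ with range in $\mathcal V$ is orthogonal to $\mathcal K$.

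Since $X$ is bounded and positive semidefinite, it is within $O(\sqrt\delta)$ of the matrices with range in $\mathcal V$. As $X\in\mathcal L_P$, it is also within $O(\sqrt\delta)$ of $\mathcal K$. Thus $\langle W,X\rangle=O(\sqrt\delta)$. We may therefore replace $\mathcal V$ by the smaller space $\mathcal V\cap\operatorname{Null}(W)\supseteq\mathcal B$, and $\delta$ by $\sqrt\delta$. Starting from $\mathcal N^\perp$, we reach $\mathcal B$ in at most $n_{\mathcal T}$ steps. The Courant–Fischer theorem gives the first claim.

In $\mathcal U(1/2)$ we have $S\succeq\frac\mu2X^{-1}$. Hence $\langle X^*,X^{-1}\rangle\le2n$, and $X^*\preceq2nX$. □

### 2.3. Newton steps

A full Newton step from the central solution at $\mu$ toward the one at $(1-\theta)\mu$ leads to the *tangent point*

$$(X^\theta(\mu),S^\theta(\mu)):=(X(\mu),S(\mu))-\theta\mu\,(X'(\mu),S'(\mu)).$$

The *short-step method* with parameter $\theta$ starts at a central solution with gap $\mu_0$ and sets $\mu_{j+1}=(1-\theta)\mu_j$. It adds to $(X_j,S_j)$ the Nesterov–Todd direction [13], which is the solution $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ of

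$$\Delta X+W\Delta SW=\mu_{j+1}S_j^{-1}-X_j,\qquad WS_jW=X_j,\quad W\succ0. \tag{1}$$

The $j^{\rm th}$ iterate has normalized gap $\mu_j$. The scaling

$$(U,V)\mapsto\big(X(\mu)^{-1/2}UX(\mu)^{-1/2},\ \mu^{-1}X(\mu)^{1/2}VX(\mu)^{1/2}\big)$$

sends the central solution at $\mu$ to $e:=(I,I)$. Let $\|\cdot\|_\mu$ denote the Frobenius norm after this scaling.

**Lemma 3.** *For all sufficiently small $\theta>0$, the following hold.*

(a) *The tangent point lies in $\mathcal U(n\theta^2)$ and has normalized gap $(1-\theta)\mu$.*

(b) *The short-step iterates are interior solutions, and for every $j$,*
$$\|(X_{j+1},S_{j+1})-(X^\theta(\mu_j),S^\theta(\mu_j))\|_{\mu_j}=O(\theta^3).$$

*Proof.* (a) Let $(D_X,D_S)$ be the scaled version of $\mu(X'(\mu),S'(\mu))$. Differentiating $S(\mu)=\mu X(\mu)^{-1}$ gives $D_X+D_S=I$. Also $\langle D_X,D_S\rangle=0$, so $\|D_X\|^2+\|D_S\|^2=n$. The product $X^\theta S^\theta$ is similar to the symmetric matrix $\mu((1-\theta)I+\theta^2D_XD_S)$. The claim follows from $\|D_XD_S\|\le n/2$.

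(b) Equation (1) is invariant under the scaling. The scaled problem is determined by the image of $\mathcal L$, which ranges over a compact Grassmannian. The new iterate $\Phi(z,\theta)$ depends analytically on this subspace, on the current iterate $z$ near $e$, and on $\theta$. Moreover, $\Phi(e,\theta)$ is the tangent point.

For feasible $z=e+(U,V)$ and $\theta=0$, equation (1) reads $\Delta X+\Delta S=-U-V$ up to second-order terms. The step is then $-(U,V)$ to first order, so the derivative of $\Phi$ along feasible directions vanishes at $(e,0)$. By compactness,

$$\|\Phi(z,\theta)-\Phi(e,\theta)\|=O\big((\theta+\|z-e\|)\,\|z-e\|\big). \tag{2}$$

By the implicit function theorem, the scaled central solution at $(1-\theta)\mu$ is also analytic in $\theta$ and in the subspace. It is therefore within $K\theta^2$ of the tangent point, for a constant $K$. For small $\theta$, the norms $\|\cdot\|_\mu$ and $\|\cdot\|_{(1-\theta)\mu}$ differ by a factor of at most 2.

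Suppose that the $j^{\rm th}$ iterate is within $4K\theta^2$ of its central solution. By (2), the next iterate is within $O(\theta^3)$ of the tangent point. It is thus within $2(K\theta^2+O(\theta^3))\le4K\theta^2$ of its own central solution. Induction completes the proof. □

## 3. Sharp bounds for rounding procedures

### 3.1. Upper bounds

We first estimate the change in $S$ when it is compressed to an invariant subspace of $X$.

**Lemma 4.** *Let $(X,S)$ be an interior solution. Let $P$ project onto the span of some eigenvectors of $X$ with eigenvalues at least $\tau>0$, and put $Q=I-P$. Then*

$$\|S-QSQ\|_2\le2\sqrt{n\mu\|S\|_2/\tau}.$$

*If $(X,S)\in\mathcal U(\beta)$, then also*

$$\|S-QSQ\|_2\le 2\mu/\tau+\beta\sqrt{2\mu\|S\|_2/\tau}.$$

*Proof.* We have $S-QSQ=PS+QSP$ and

$$\|PS\|_2\le\|PX^{-1/2}\|_2\,\|X^{1/2}S^{1/2}\|_2\,\|S^{1/2}\|_2 .$$

Since $\|X^{1/2}S^{1/2}\|^2=n\mu$, the first bound follows.

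In $\mathcal U(\beta)$, write $S=\mu X^{-1/2}(I+F)X^{-1/2}$ with $\|F\|_2\le\beta$. Then $\|PSP\|_2\le2\mu/\tau$ and $\|X^{-1}\|_2\le2\|S\|_2/\mu$. The identity $PSQ=\mu PX^{-1/2}FX^{-1/2}Q$ gives $\|PSQ\|_2\le\beta\sqrt{2\mu\|S\|_2/\tau}$. Finally, $\|PSQ+QSP\|_2=\|PSQ\|_2$. □

**Theorem 5.** *Let $(X,S)$ be an interior solution with $\mu\le1$.*

(a) *Some rounding built on $X$ has $\epsilon=O(\mu^{1/3})$.*

(b) *If $(X,S)\in\mathcal U(\beta)$, some rounding built on $X$ has $\epsilon=O(\mu^{1/2}+(\beta^2\mu)^{1/3})$.*

(c) *If $(X,S)\in\mathcal U(\beta)$, some partition rounding built on $X$ has $\epsilon=O(\mu^\gamma+\beta\mu^{\gamma/2})$.*

*The same statements hold for $-S$.*

*Proof.* For (a) and (b), let $P$ correspond to all eigenvalues of $X$ that are at least $\tau$, and take $(\tilde X,\tilde S)=(PXP,QSQ)$. Then $\|X-\tilde X\|_2\le\tau$. Apply Lemmas 1 and 4 with $\tau=\mu^{1/3}$ and with $\tau=\mu^{1/2}+(\beta^2\mu)^{1/3}$, respectively.

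For (c), let $\tilde X$ retain the $n_{\mathcal B}$ largest eigenvalues of $X$. Let $\tilde S=QSQ$, where $Q$ corresponds to the $n_{\mathcal N}$ smallest ones. Lemma 2 gives $\|X-\tilde X\|_2=O(\mu^\gamma)$. Since $X\succeq\frac\mu2S^{-1}$, it also gives $\lambda_{[n-n_{\mathcal N}]}(X)\ge c\mu^{1-\gamma}$. Apply Lemma 4 with this value of $\tau$. □

The alternative is the Moreau decomposition [12] of $X-S$. Its error satisfies a matrix version of the inequality $\min\{x,s\}\le\sqrt{xs}$.

**Theorem 6.** *Let $X,S\succeq0$ and $Z=X-S$. For every unitarily invariant norm,*

$$|||X-Z_+|||=|||S-Z_-|||\le|||X^{1/2}S^{1/2}|||, \tag{3}$$

*with equality when $X=S$. Consequently, for an interior solution, the rounding $(Z_+,Z_-)$ has $\epsilon\le\sqrt{n\mu}$. If $n_{\mathcal T}\ge1$, $(X,S)\in\mathcal U(1/2)$ and $\mu$ is sufficiently small, then some partition rounding built on $Z$ has $\epsilon=O(\mu^\gamma)$.*

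*Proof.* By continuity we may assume $X\succ0$. Put

$$R:=X-Z_+=S-Z_-=\tfrac12(X+S-|Z|),\qquad H:=X+S+|Z|.$$

From $|Z|\succeq\pm Z$ we get $H\succeq2X$ and $H\succeq2S$. Thus $H^{-1/2}X^{1/2}$ and $H^{-1/2}S^{1/2}$ have spectral norm at most $1/\sqrt2$. Furthermore,

$$HR+RH=(X+S)^2-Z^2=2(XS+SX).$$

The Corach–Porta–Recht inequality [2], extended to unitarily invariant norms in [9], states that $2|||R|||\le|||H^{1/2}RH^{-1/2}+H^{-1/2}RH^{1/2}|||$ for $H\succ0$. Hence

$$|||R|||\le|||H^{-1/2}(XS+SX)H^{-1/2}|||\le2\,|||(H^{-1/2}X^{1/2})\,X^{1/2}S^{1/2}\,(S^{1/2}H^{-1/2})|||\le|||X^{1/2}S^{1/2}|||.$$

For the Frobenius norm, the right-hand side equals $\sqrt{n\mu}$.

For the last claim, retain the $n_{\mathcal B}$ largest eigenvalues of $Z_+$ and the $n_{\mathcal N}$ largest eigenvalues of $Z_-$. By (3), Weyl's inequality and Lemma 2, the retained eigenvalues are positive, and the discarded ones are $O(\sqrt\mu+\mu^\gamma)=O(\mu^\gamma)$. □

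*Remark 1.* The Frobenius case of (3) is standard, and the corresponding bound on $\operatorname{tr}R$ follows from the Powers–Størmer inequality [15]. Norm inequalities of this type were studied in [7] under the condition $XS+SX\succeq0$. We have not seen (3) stated without such a condition. In $\mathcal U(\beta)$ it gives the dimension-free bound $\|R\|_2\le\sqrt{(1+\beta)\mu}$.

### 3.2. A problem with a prescribed central path

The obstruction comes from an eigenvector of $X$ with eigenvalue of order $\mu^\alpha$. Removing it from the range of $\tilde X$ will cost $\mu^\alpha$, and removing it from the range of $\tilde S$ will cost $\beta\mu^{(1-\alpha)/2}$. We must also ensure that no correction within the spans can undo these errors. For this we use three blocks, two of which have to make the same choice.

Fix a rational $\alpha\in[1/3,1/2]$. Choose an even integer $N$ such that $\ell:=\alpha N/2$ is an integer, so that $N\ge4$. We define a block diagonal matrix $Y\succ0$ and assign an exponent $d_r$ to each row $r$. A position $(r,s)$ inside a block has *weight* $(d_r+d_s)/2$, which will be an integer between $0$ and $N$. Let $V=Y^{-1}$, and let $Y_w$ and $V_w$ be the parts of $Y$ and $V$ of weight $w$.

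There are three *test blocks*, with rows indexed by $0,1,2$ and exponents $(0,2\ell,N)$. For $k=1,2,3$, put $p_k=k/10$ and $q=1/10$, and let

$$Y^{(k)}=\begin{pmatrix}1&p_k&0\\p_k&1&q\\0&q&1\end{pmatrix},\qquad V^{(k)}=\frac1{1-p_k^2-q^2}\begin{pmatrix}1-q^2&-p_k&p_kq\\-p_k&1&-q\\p_kq&-q&1-p_k^2\end{pmatrix}.$$

Let $g_w$ be the contribution of the test blocks to $\langle Y_w,V_w\rangle$. The negative terms in all the $g_w$ together add up to

$$-\sum_k \frac{2(p_k^2+q^2)}{1-p_k^2-q^2}>-1.$$

Hence $g_w>-1$.

For $i=1,\dots,N-1$ there is also a *balancing block* with exponents $(i-1,i+1)$. This block and its inverse are

$$\begin{pmatrix}1+1/h_i&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}h_i&-h_i\\-h_i&1+h_i\end{pmatrix}.$$

It contributes $-2h_i$ at weight $i$, and $1+h_i$ at each of the weights $i\pm1$. Let $\nu_w\ge1$ be the number of indices $w\pm1$ that lie in $[1,N-1]$. Define the $h_i$ by

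$$2h_w-h_{w-1}-h_{w+1}=g_w+\nu_w\quad(0<w<N),\qquad h_0=h_N=0.$$

The right-hand sides are positive. The solution is therefore a strictly concave rational sequence, and $h_i>0$ for $0<i<N$. By construction,

$$\langle Y_w,V_w\rangle=0\qquad(0<w<N). \tag{4}$$

Multiplying a block of $Y$ by a positive number preserves (4). We rescale the blocks by rational factors so that their intervals $[\lambda_{\min}/2,\,2\lambda_{\max}]$ are pairwise disjoint, and we keep the notation.

Let $G_k=(E^{(k)}_{12}+E^{(k)}_{21})/V^{(k)}_{12}$, where the superscript refers to the $k^{\rm th}$ test block. Define

$$\mathcal L=\operatorname{span}\{Y_1,\dots,Y_N,\ E^{(1)}_{22},E^{(2)}_{22},E^{(3)}_{22},\ G_1-G_2,\ G_2-G_3\},$$

and let $\mathcal L_P=Y_0+\mathcal L$ and $\mathcal L_D=V_N+\mathcal L^\perp$.

Matrices of different weights are orthogonal. The $E_{22}^{(k)}$ have weight $N$, and $\langle G_k,V_w\rangle$ does not depend on $k$. Together with (4), this shows that $V_w\in\mathcal L^\perp$ for $w<N$. Hence, with $D=\operatorname{Diag}(\mu^{d_r/(2N)})$, the matrices

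$$X(\mu)=DYD=\sum_w\mu^{w/N}Y_w,\qquad S(\mu)=\mu D^{-1}VD^{-1}=\sum_w\mu^{1-w/N}V_w$$

are feasible and positive definite, and their product is $\mu I$. They form the central path of a problem with rational data that satisfies Assumption 1.

Every $X\in\mathcal L_P$ is block diagonal and satisfies

$$X^{(k)}_{00}=Y^{(k)}_{00},\qquad X^{(k)}_{02}=0,\qquad X^{(k)}_{11}/Y^{(k)}_{11}\ \text{ is independent of }k. \tag{5}$$

Every $S\in\mathcal L_D$ satisfies

$$S^{(k)}_{22}=V^{(k)}_{22},\qquad S^{(k)}_{12}/V^{(k)}_{12}\ \text{ is independent of }k. \tag{6}$$

### 3.3. The cube-root lower bound

**Lemma 7.** *For the problem of Section 3.2, there are $c,\theta_0>0$ with the following property. Let $\mu$ be sufficiently small, let $\mu^{1/6}\le\theta\le\theta_0$, and let $X\in\mathcal L_P$ satisfy $\delta:=\|X-X^\theta(\mu)\|_\mu\le c\theta^2$. Then every rounding built on $X$ has*

$$\epsilon\ge c\min\{\mu^\alpha,\ \theta^2\mu^{(1-\alpha)/2}\}.$$

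*Proof.* For small $\theta_0$ we have $X(\mu)/2\preceq X\preceq2X(\mu)$. The eigenvalues of a block of $X$ thus lie in the sets $\mu^{d_r/N}[\lambda_{\min}/2,2\lambda_{\max}]$, where the interval belongs to the corresponding block of $Y$. These sets are disjoint for small $\mu$. So all eigenvalues of $X$ are simple, and each eigenvector lies in one block.

Passing from $X(\mu)$ to $X^\theta(\mu)$ multiplies the entries of weight $w$ by $1-\theta w/N$. Also, $\|U\|_\mu$ is uniformly equivalent to $\|D^{-1}UD^{-1}\|$. Up to its scaling factor, the $k^{\rm th}$ test block of $X$ is therefore

$$\begin{pmatrix}1&p\mu^{\alpha/2}&0\\p\mu^{\alpha/2}&r\mu^\alpha&s\mu^{(1+\alpha)/2}\\0&s\mu^{(1+\alpha)/2}&O(\mu)\end{pmatrix},$$

where

$$p=p_k\Big(1-\frac{\theta\alpha}2\Big)+O(\delta),\qquad r=1-\theta\alpha+O(\delta),\qquad s=q\Big(1-\frac{\theta(1+\alpha)}2\Big)+O(\delta).$$

The largest eigenvalue of this matrix tends to 1. The last two eigenvalue equations show that its eigenvector is

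$$v^+=\big(1,\ p\mu^{\alpha/2}(1+o(1)),\ o(1)\big).$$

The smallest eigenvalue is $\lambda=O(\mu)$. By the first two equations, its eigenvector is $v^-=(o(1),v_1^-,1)$, where

$$v_1^-=\frac{-s\mu^{(1+\alpha)/2}}{r\mu^\alpha-\lambda-p^2\mu^\alpha/(1-\lambda)}=-\frac{s}{r-p^2}\,\mu^{(1-\alpha)/2}\big(1+O(\mu^{1-\alpha})\big).$$

Consider a rounding built on $X$. We may assume that $\epsilon$ is below a small constant, so the rounding is bounded by Lemma 1. Each of the three eigenvectors of the block is annihilated by one of the principal submatrices $\tilde X^{(k)}$ and $\tilde S^{(k)}$.

By (5), $\tilde X^{(k)}_{00}=Y^{(k)}_{00}+O(\epsilon)$, so $\tilde X^{(k)}v^+\ne0$. Hence $\tilde S^{(k)}v^+=0$. In the same way, (6) gives $\tilde X^{(k)}v^-=0$. Depending on which matrix annihilates the middle eigenvector, one of the following holds:

1. $\tilde X^{(k)}$ is a multiple of $v^+(v^+)^T$;
2. $\tilde S^{(k)}$ is a multiple of $v^-(v^-)^T$.

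The same alternative must hold for two distinct test blocks $k$ and $k'$.

In the first case, since $Y^{(k)}_{00}=Y^{(k)}_{11}$, we have

$$\tilde X^{(k)}_{11}/Y^{(k)}_{11}=(1+O(\epsilon))(v_1^+)^2=\big(p_k^2+O(\theta)+O(\epsilon)+o(1)\big)\mu^\alpha,$$

and likewise for $k'$. By (5), these two numbers differ by $O(\epsilon)$. As $p_k^2\ne p_{k'}^2$, we get $\epsilon\ge c\mu^\alpha$.

In the second case, $V^{(k)}_{22}/V^{(k)}_{12}=-(1-p_k^2)/q$ gives

$$\tilde S^{(k)}_{12}/V^{(k)}_{12}=\big(1+O(\epsilon)+O(\mu^{1-\alpha})\big)\,\phi_k\,\mu^{(1-\alpha)/2},$$

where

$$\phi_k:=\frac{(1-p_k^2)\,s}{q\,(r-p^2)}=\frac{1-\theta(1+\alpha)/2}{1-\theta\alpha-\dfrac{p_k^2}{1-p_k^2}\cdot\dfrac{\alpha^2\theta^2}4}+O(\delta).$$

The numbers $p_k^2/(1-p_k^2)$ are distinct. Hence $|\phi_k-\phi_{k'}|$ is at least a constant multiple of $\theta^2$, provided $\delta/\theta^2$ is small. Furthermore, $\mu^{1-\alpha}\le\mu^{1/2}=o(\theta^2)$. By (6), the two quotients differ by $O(\epsilon)$. Therefore $\epsilon\ge c\theta^2\mu^{(1-\alpha)/2}$. □

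**Theorem 8.** *For every rational $\rho\in[0,1/4]$, there is a problem with rational data, satisfying Assumption 1, for which the following hold.*

(a) *Fix a sufficiently small $\theta_1>0$ and put $\theta=\theta_1\mu^{\rho/2}$. For all sufficiently small $\mu$, the tangent point $(X^\theta(\mu),S^\theta(\mu))$ lies in $\mathcal U(n\theta_1^2\mu^\rho)$, and every rounding built on either of its two matrices has*
$$\epsilon\ge c\,\theta_1^2\,\mu^{(1+2\rho)/3}.$$

(b) *Let $\rho=0$, and run the short-step method with any sufficiently small fixed $\theta>0$. For all sufficiently large $j$, every rounding built on $X_j$ or on $S_j$ has*
$$\epsilon\ge c\,\theta^2\mu_j^{1/3}.$$

*Proof.* Take the problem of Section 3.2 with $\alpha=(1+2\rho)/3$, so that $\rho+(1-\alpha)/2=\alpha$. For roundings built on the primal matrix, (a) follows from Lemma 3(a) and from Lemma 7 with $\delta=0$. Part (b) follows from Lemma 3(b) and from Lemma 7 with $\delta=O(\theta^3)$.

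To cover both matrices, we add an exchanged copy of the problem. The new primal affine space is

$$\{\operatorname{Diag}(X,\omega S)\mid X\in\mathcal L_P,\ S\in\mathcal L_D\}.$$

The new dual affine space has diagonal blocks in $\mathcal L_D$ and $\omega^{-1}\mathcal L_P$, and a free off-diagonal block. For block diagonal pairs, equation (1) decouples, and it is symmetric in $X$ and $S$. The new central solutions, tangent points and iterates are thus

$$\big(\operatorname{Diag}(X,\omega S),\ \operatorname{Diag}(S,\omega^{-1}X)\big),$$

where $(X,S)$ is the corresponding point of the original problem.

At these points, each eigenvalue of $X$ or $S$ is within constant factors of an integer power of $\mu^{1/N}$. For a large rational $\omega$ and small $\mu$, the matrices $X$ and $\omega S$ therefore have no common eigenvalue. So every eigenvector of either new matrix lies in one summand.

A rounding built on the new primal matrix restricts, on the first summand, to a rounding built on $X$. A rounding built on the new dual matrix does the same on the second summand, after exchanging and rescaling. In both cases the infeasibility grows by at most a constant factor, and the bounds above apply. □

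*Remark 2.* For $\rho=0$ we may take $N=6$, and the final problem has order 38. Theorems 5(b) and 8(a) show that, over all problems, a radius $\mu^\rho$ guarantees one-matrix rounding with $\epsilon=O(\sqrt\mu)$ if and only if $\rho\ge1/4$. In LO, thresholding the primal variables at $\sqrt\mu$ gives this order for every interior solution.

### 3.4. Lower bounds for the remaining cases

The other three entries of the table are attained on a variant of Sturm's example [18]. For $k\ge1$, index the rows by $0,\dots,k+1$ and consider

$$\min\{X_{k+1,k+1}\mid X_{00}=1,\ X_{01}=0,\ X_{ii}=X_{0,i+1}\ (1\le i\le k),\ X\succeq0\}. \tag{7}$$

For a primal interior solution, let $X_{ii}=X_{0,i+1}$ have a small positive common value, let $X_{k+1,k+1}=1$, and set the unspecified entries to zero. For a dual one, take $S_{ii}=1$ for $i\ge1$, $S_{01}=0$, and $S_{00}$ large.

The optimal value is zero. The chain of constraints then forces $X^*=E_{00}$. In the dual, $S_{00}=0$ forces $S^*=E_{k+1,k+1}$. Thus $n_{\mathcal B}=n_{\mathcal N}=1$, $n_{\mathcal T}=k=n-2$, and $\gamma=2^{-k}$.

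**Theorem 9.** *For problem (7) and all sufficiently small $\mu$, the following hold.*

(a) *At the central solution, every partition rounding built on $X$, $-S$ or $X-S$ has $\epsilon\ge c\mu^\gamma$.*

(b) *For $0<\beta\le1/2$, there is a point of $\mathcal U(\beta)$ with normalized gap $\mu$ at which every partition rounding built on $-S$ has $\epsilon\ge c\beta\mu^{\gamma/2}$. For the exchanged problem, the same holds with $X$ in place of $-S$.*

(c) *If $k=1$, then at the central solution every rounding built on $X$, $S$ or $X-S$ has $\epsilon\ge c\sqrt\mu$.*

*Proof.* Write $X=X(\mu)$. Reversing the sign of coordinate 1 preserves (7), so $X_{1j}=0$ for $j\ne1$. From $X_{k+1,k+1}\le n\mu$ and $X_{ii}\le\sqrt{X_{i+1,i+1}}$ we obtain $X_{ii}=O(\mu^{2^{i-1}\gamma})$ for $i\ge1$.

Let $x=(1,0,\mu^\gamma,\mu^{2\gamma},\mu^{4\gamma},\dots,\mu^{1/2})^T$. The matrix $\bar X=xx^T+\mu^\gamma E_{11}$ is feasible and has objective value $\mu$. Hence $\langle\bar X,S(\mu)\rangle\le(n+1)\mu$, which implies $\bar X\preceq(n+1)X$. In particular, $X_{02}=X_{11}\ge\mu^\gamma/(n+1)$.

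(a) The three matrices have the same leading eigenvector $v$, which we normalize by $v_0=1$. We have $v_1=0$ and $v_j=o(1)$ for $j\ge2$. Since $X_{2j}=o(\mu^\gamma)$ for $j\ge2$, row 2 of the eigenvalue equation gives $v_2\ge c\mu^\gamma$. The matrix $\tilde X=\xi vv^T$ violates $X_{00}=1$ by $|\xi-1|$, and it violates $X_{11}=X_{02}$ by $\xi v_2$.

(b) Put $S=S(\mu)+\zeta(E_{01}+E_{10})$, where $\zeta=\beta\mu/\sqrt{2X_{11}}$. Then $S\in\mathcal L_D$ and $\langle X,S\rangle=n\mu$. Moreover,

$$\|X^{1/2}SX^{1/2}-\mu I\|=\zeta\sqrt{2X_{11}}=\beta\mu.$$

Let $v$ be an eigenvector for the smallest eigenvalue $\lambda$ of $S$. Row 1 gives $(S_{11}-\lambda)v_1=-\zeta v_0$, where $0<\lambda\le S_{11}=\mu/X_{11}$. Thus $|v_1|\ge\beta\sqrt{X_{11}/2}\,|v_0|$. Every $\tilde X=\xi vv^T$ therefore satisfies $|\tilde X_{01}|\ge c\beta\mu^{\gamma/2}\tilde X_{00}$, whereas the constraints require $X_{01}=0$ and $X_{00}=1$.

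(c) The three matrices have simple eigenvalues. Their eigenvectors are $v^+=(1,0,u)$, $(0,1,0)$ and $v^-=(-u,0,1)$, where $u\to0$ and $u\ge c\sqrt\mu$ by (a). The dual constraints include $S_{22}=1$ and $S_{11}=-2S_{02}$.

As in Lemma 7, a rounding with small infeasibility satisfies $\tilde Xv^-=0$ and $\tilde Sv^+=0$. Hence $\tilde X_{02}=u\tilde X_{00}$ and $\tilde S_{02}=-u\tilde S_{22}$. The middle eigenvector forces $\tilde X_{11}=0$ or $\tilde S_{11}=0$. Consequently, one of $X_{11}=X_{02}$ and $S_{11}=-2S_{02}$ is violated by at least $u/2$. □

### 3.5. Rounding procedure

The following procedure attains the second row of the table.

> **Algorithm 1** Rounding with the eigenvectors of $X-S$
>
> **Input** An interior solution $(X,y,S)$, and optionally $n_{\mathcal B}$ and $n_{\mathcal N}$.
>
> **Do** Compute an eigenvalue decomposition of $Z=X-S$, and set $\tilde X=Z_+$ and $\tilde S=Z_-$. If $n_{\mathcal B}$ and $n_{\mathcal N}$ are given, retain only the $n_{\mathcal B}$ largest eigenvalues of $\tilde X$ and the $n_{\mathcal N}$ largest eigenvalues of $\tilde S$.
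>
> **Return** $(\tilde X,y,\tilde S)$.

The output is always positive semidefinite and complementary, and no least squares problem has to be solved.

## 4. Concluding remarks and conclusion

### 4.1. Scope of the lower bounds

Theorem 8 also covers any rule that selects the two subspaces from $X$ alone and commutes with orthogonal changes of basis. Such subspaces are invariant under the reflection in each eigenvector of $X$, and so they are spanned by eigenvectors. The theorem does not cover procedures that leave these spans, for instance by taking further Newton steps.

In Theorem 8 the procedure may choose between $X$ and $S$ after seeing the problem. In Theorem 9(b), by contrast, the choice is fixed in advance. For fixed $\beta>0$, the exponent there is $\gamma/2=2^{1-n}$, which is the exponent in [11].

### 4.2. Conclusion and future studies

Off the central path, using the eigenvectors of only one matrix lowers the worst-case rounding exponent from $1/2$ to $1/3$. When strict complementarity fails and the rounding follows the optimal partition, fixing one of the two matrices in advance halves the exponent. The eigenvectors of $X-S$ avoid both losses, at the cost of a single eigenvalue decomposition.

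We have not determined the smallest order at which the cube-root bound is attained. It would also be of interest to find the exponents for other bases that an IPM computes anyway, such as the eigenvectors of the scaling matrix $W$ in (1).
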